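# Exploration from the Occupancy Gradient: Global Optimality without Resets under Reward-free Gradient Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for policy gradient (PG) usually assume an exploratory initial distribution, or structured dynamics or value functions from which to build a bonus. We show that a quantity already estimated by occupancy-based PG, the gradient of the log-occupancy, can supply the exploration instead. We assume a smooth policy class with $\mathsf p$ parameters, on-policy estimation of this gradient, and a one-step gradient domination condition on the states that the current policy visits. The last condition must hold for every bounded reward, up to inverse-polynomial slack. Under these assumptions, a single-loop on-policy PG method finds a globally near-optimal policy from polynomially many trajectories. It uses no resets, value functions or density estimates, and no bound on rank or coverability is assumed. Instead, we prove that the local condition forces all occupancies to lie near one $\mathsf p$-dimensional affine space. Exponentially many trajectories can be necessary if the occupancy gradient is unavailable, or if the local condition holds only for the true reward.

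## 1 Introduction

A small policy gradient can mean that a policy is good, or that it rarely reaches the states where it could improve. The standard theory excludes the second case by assuming resets to a distribution that covers an optimal policy [KL02; AKLM21; BR24]. Provably exploratory PG methods avoid resets, but draw their bonuses from known features or from a value class of low eluder dimension [AHKS20; LWGJS23].

Huang and Jiang [HJ24] developed PG methods that model no values and learn the *occupancy score* $\nabla_\theta\log d^{\pi_\theta}$ by regression. Exploration is one of their motivations for modeling occupancies, yet their online optimality result (their Cor. 3.2) still requires an exploratory initial distribution. We ask whether the score itself can tell the learner where to explore.

We show that it can, provided that their one-step conditions on the policy class hold for all rewards (Asm. 2.3). This is stronger than their requirement, which concerns only the true reward, but it remains a local condition on states that are already visited. Our contributions are as follows, and App. A discusses related work.

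1. **The score locates unexplored states** (Sec. 3). Under Asm. 2.1 (smoothness) and Asm. 2.3, any other policy leaves the region covered by the current one through states whose scores are outliers, up to a small error. A fixed-point argument then shows that all occupancies are approximately $\mathsf p$-dimensional (Thm. 3.1).

2. **Global optimality without resets** (Sec. 4). We add a bonus on these outliers, and update it using the score again. If scores can be estimated and the slack in Asm. 2.3 is inverse-polynomially small, the resulting method is globally near-optimal with polynomial sample complexity (Thm. 4.2). If the occupancies are known to be exactly $k$-dimensional, slack of order $\varepsilon^2/(kH^2)$ suffices (Thm. 4.1).

3. **Examples and hardness** (Sec. 5). We verify Asm. 2.3 in two families whose transition kernels can have unbounded rank, one of which contains linear MDP dynamics. We also show that neither the score nor the quantifier over rewards can simply be removed.

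## 2 Preliminaries

**Finite-horizon MDP.** The state space $\mathcal S=\dot\cup_{h=1}^H\mathcal S^h$ is layered and finite, with $H\ge2$. Its size appears in no upper bound. There are $A\ge2$ actions, an unknown kernel $P$, and a fixed initial distribution on $\mathcal S^1$. The reward $R:\mathcal S\to[0,1]$ is observed at visited states. We discard unreachable states.

Policies are Markov and take values in a compact convex set $\mathcal Q\subseteq\Delta(\mathcal A)$. One may take $\mathcal Q=\Delta(\mathcal A)$. The choice $\mathcal Q_\gamma=\{q:\min_aq(a)\ge\gamma/A\}$ lets policies with full support be exactly greedy, and costs at most $\gamma H$ in the return defined below.

We normalize occupancies as $d^\pi(s)=\mathbb P_\pi(s_h=s)/H$ for $s\in\mathcal S^h$. Thus $d^\pi\in\Delta(\mathcal S)$, and one trajectory yields one sample from it. For $r:\mathcal S\to\mathbb R$, let $J_r(\pi)=\langle d^\pi,r\rangle$. We write $J=J_R\in[0,1]$, and $\pi^*$ maximizes $J$ over all policies.

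Let $Q_r^\pi(s,a)$ be the expected sum of $r$ over later states, and define
$$\mathrm{Adv}_r^\pi(s,q)=\sum_a\big(q(a)-\pi(a|s)\big)Q_r^\pi(s,a).$$

**Policy optimization.** The learner uses a class $\{\pi_\theta:\theta\in\Theta\subset\mathbb R^{\mathsf p}\}$. We abbreviate $d^\theta=d^{\pi_\theta}$ and $J_r(\theta)=J_r(\pi_\theta)$, and denote the score by $g_\theta=\nabla\log d^\theta$. Unmarked norms are Euclidean or operator norms. Stationarity is measured by
$$\Gamma_\theta(x)=\max_{\theta'\in\Theta}\langle x,\theta'-\theta\rangle .$$

**Assumption 2.1** (Regularity). For some $B,G\ge1$, the set $\Theta$ is compact and convex, has diameter at most $B$, and contains a ball of radius $1/B$. Each $\pi_\theta(a|s)$ is positive and $C^2$ in $\theta$, with $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le G^2$.

Throughout, $L:=HG$. This bounds $\|g_\theta(s)\|$ (Lem. B.1).

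**Assumption 2.2** (Score estimation). For any $\theta\in\Theta$, given $n_{\rm reg}(\zeta,\delta)$ trajectories of $\pi_\theta$, the learner can compute $\hat g$ with $\max_s\|\hat g(s)\|\le L$ such that $\mathbb E_{d^\theta}\|\hat g-g_\theta\|^2\le\zeta^2$ with probability at least $1-\delta$.

*Remark 2.1.* This is the estimation problem of [HJ24], and realizability suffices for it. Indeed,
$$g_\theta(s)=\mathbb E\Big[\sum_{j<h}\nabla\log\pi_\theta(a_j|s_j)\,\Big|\,s_h=s\Big].$$
Suppose a class $\mathcal G$ of functions bounded by $L$ contains every $g_\theta$. The excess squared loss $\ell$ of any member of $\mathcal G$ satisfies $|\ell|\le4L^2$ and $\mathbb E\ell^2\le16L^2\,\mathbb E\ell$. By Bernstein's inequality, one least-squares call gives $n_{\rm reg}=O(L^2\zeta^{-2}\log(\mathcal N_{\mathcal G}/\delta))$. Here $\mathcal N_{\mathcal G}$ is the sup-norm covering number at a scale of order $\zeta^2/L$.

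**Gradient domination.** The on-policy gain of a greedy step is
$$I_r(\theta)=\sum_sd^\theta(s)\max_{q\in\mathcal Q}\mathrm{Adv}_r^{\pi_\theta}(s,q).$$
We allow a known policy regularizer $\omega_\theta(s)$, which is $C^2$ in $\theta$ with $|\omega_\theta|,\|\nabla\omega_\theta\|,\|\nabla^2\omega_\theta\|\le1$. Set $\Omega(\theta)=\langle d^\theta,\omega_\theta\rangle$. Only Prop. 5.2 needs $\omega\ne0$.

**Assumption 2.3** (Reward-free gradient domination). There are $m\ge1$ and $\varepsilon_0\ge0$ such that, for all $\theta\in\Theta$ and all $r$ with $\|r\|_\infty\le1$,

1. $I_r(\theta)\le mB\|\nabla J_r(\theta)\|+\varepsilon_0$;
2. $I_r(\theta)\le m\,\Gamma_\theta\big(\nabla J_r(\theta)+\nabla\Omega(\theta)\big)+\varepsilon_0$.

When $\omega=0$, Part 2 implies Part 1. Part 2 with $\varepsilon_0=0$ then follows from the policy completeness and one-step gradient domination conditions of [BR24] and [HJ24, Lem. 3.2], imposed for each $r$.

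Both sides of these inequalities are weighted by $d^\theta$. The assumption therefore permits poor policies with exponentially small gradients, and it holds in a combination lock (Prop. 5.3).

## 3 Exploration through the Occupancy Gradient

In this section Asm. 2.1 and Asm. 2.3 are in force. Fix $\theta\in\Theta$, a comparator policy $\pi$, and $C\ge2$ with $C\varepsilon_0\le1$. Write $d=d^\theta$, $g=g_\theta$ and $\alpha=1/(CmB)$. Proofs are in App. B.

### 3.1 Clipping against the current policy

We use the recursively clipped occupancy of [HCJ23], with the learner's own occupancy in place of the offline data distribution.

**Definition 3.1** (Overflow). Let $\bar d=d$ on $\mathcal S^1$, and define layer by layer
$$u=\min\{\bar d,Cd\},\qquad \bar d(s')=\sum_{s,a}u(s)\pi(a|s)P(s'|s,a).$$
The *overflow* of $\pi$ is $o=(\bar d-Cd)_+$.

The comparator can be replaced by a surrogate whose advantage is visible on-policy, at a cost given by the overflow.

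**Lemma 3.1.** *There is $\tilde d\in\Delta(\mathcal S)$ with $\tilde d\ge\bar d$ such that*

1. $\langle\tilde d-d,r\rangle\le C\,I_r(\theta)$ *for every $r$;*
2. $\frac12\|d^\pi-\tilde d\|_1\le H\|o\|_1$ *and* $\|(d^\pi-Cd)_+\|_1\le H\|o\|_1$.

Part 1 holds for every reward, so it can be dualized. The surrogate's density ratio turns out to be approximately *affine in the score*, even when $\pi$ is far from $\pi_\theta$.

**Lemma 3.2.** *There is $v\in\mathbb R^{\mathsf p}$ with $\|v\|\le1/\alpha$ and $\big\|\tilde d-d\,(1+\langle g,v\rangle)\big\|_1\le C\varepsilon_0$.*

### 3.2 The frontier

A density ratio has mean one. By Lem. 3.2, overflow therefore occurs essentially only where some linear function of the score is much larger than its average magnitude. This can be tested without knowing $\pi$.

**Definition 3.2** (Frontier). For $\hat g:\mathcal S\to\mathbb R^{\mathsf p}$ and $\hat d\in\Delta(\mathcal S)$, define the *sensitivity*
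$$\sigma(s)=\max_{\|v\|=1}\frac{\langle\hat g(s),v\rangle}{\mathbb E_{\hat d}|\langle\hat g,v\rangle|+\alpha}.$$
A *frontier* of $(\hat g,\hat d)$ is any set $F$ with $\{\sigma\ge C/10\}\subseteq F\subseteq\{\sigma\ge C/20\}$. The pair $(\hat g,\hat d)$ is *$\zeta$-accurate at $\theta$* if
$$\mathbb E_d\|\hat g-g\|^2\le\zeta^2\quad\text{and}\quad\sup_{\|v\|\le1}\Big|\mathbb E_{\hat d}|\langle\hat g,v\rangle|-\mathbb E_d|\langle\hat g,v\rangle|\Big|\le\zeta .$$

The gap between the two thresholds allows $\sigma$ to be computed approximately.

**Lemma 3.3.** *If $F$ is a frontier of a $\zeta$-accurate pair and $\zeta\le\alpha/2$, then*
$$\|o\|_1\le\tilde d(F)+C\varepsilon_0+\zeta/\alpha.$$

Rewarding the frontier now turns local optimality into global optimality.

**Proposition 3.1.** *In the setting of Lem. 3.3, let $z:\mathcal S\to[0,1]$ equal $1$ on $F$, and let $r=R/(2H)+z^2/2$. Then*
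$$J(\pi)-J(\theta)\le H\big(\langle d,z\rangle+2C\,I_r(\theta)+C\varepsilon_0+\zeta/\alpha\big).\tag{1}$$

### 3.3 Gradient domination implies low dimension

The frontier changes with $\theta$. To control the accumulated bonus, we need the directions in which $d^\theta$ moves to stay near a common subspace.

**Definition 3.3.** The class has *occupancy dimension $(k,\xi)$* if there is a subspace $\mathcal L\subseteq\mathbb R^{\mathcal S}$ of dimension at most $k$ such that $\sum_{i=1}^{\mathsf p}\mathrm{dist}_{\ell_1}(\partial_id^\theta,\mathcal L)\le\xi$ for all $\theta\in\Theta$.

This property need not be assumed. We apply Brouwer's theorem to find a policy that is stationary for its own sensitivity bonus, and show that its tangent space approximates every occupancy.

**Theorem 3.1.** *Suppose Asm. 2.1 and Asm. 2.3 hold, and $\rho:=20H\sqrt{\mathsf p\varepsilon_0}\le1$. Then there is $\bar\theta\in\Theta$ such that the occupancy of every policy is within $\ell_1$-distance $\rho$ of*
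$$d^{\bar\theta}+\mathrm{span}\{\partial_1d^{\bar\theta},\dots,\partial_{\mathsf p}d^{\bar\theta}\}.$$
*Moreover, the class has occupancy dimension $(\mathsf p,\ 6\mathsf pLB^2\sqrt\rho)$.*

Neither $\bar\theta$ nor the subspace is known to the algorithm.

## 4 Exploratory Occupancy-based PG

### 4.1 Algorithm

Prop. 3.1 asks for a policy that is stationary for a reward depending on that same policy. Recomputing the reward from scratch at each step gives no evident objective to ascend.

We therefore give the bonus a memory. A frontier state receives $z=1$. Afterwards, $z$ changes inversely to the state's visitation probability, subject to a cap of $1$. The score provides this update without any density estimate, because $\log(d^{\theta+\Delta}/d^\theta)\approx\langle g_\theta,\Delta\rangle$.

---

**Algorithm 1** FrontierPG

**Input:** threshold $C$; ridge $\alpha=1/(CmB)$; step size $\eta$; iterations $T$; accuracy $\zeta$; batch size $n$; any $\theta_0\in\Theta$.

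Set $z_0^-\equiv0$. For $t=0,\dots,T-1$, using fresh trajectories of $\pi_{\theta_t}$ in each of steps 1, 2 and 4:

1. Estimate the score $\hat g_t$ to accuracy $\zeta$ (Asm. 2.2).
2. Let $\hat d_t$ be the empirical distribution of $n$ states from $d^{\theta_t}$. Let $F_t$ be a frontier of $(\hat g_t,\hat d_t)$.
3. Set $z_t=1$ on $F_t$ and $z_t=\min\{1,z_t^-\}$ elsewhere. Set $r_t=R/(2H)+z_t^2/2$.
4. Draw $x_1,\dots,x_n\sim d^{\theta_t}$ and compute
$$\hat X_t=\frac1n\sum_{i=1}^n\Big[\big(r_t(x_i)+\omega_{\theta_t}(x_i)\big)\hat g_t(x_i)+\nabla\omega_{\theta_t}(x_i)\Big].$$
5. Update $\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t+\eta\hat X_t)$, and let $\Delta_t=\theta_{t+1}-\theta_t$.
6. Set $z_{t+1}^-=z_t\exp(-\langle\hat g_t,\Delta_t\rangle)$.

**Output:** $\hat\theta=\theta_t$ for the $t<T$ that minimizes $\|\Delta_t\|$.

---

For $\varepsilon,\delta\in(0,1)$ and $k\ge1$, set $\tau=\varepsilon/(13H)$ and
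$$C=\frac{60k}{\tau},\quad\eta=\frac{\tau}{28L^2},\quad T=\Big\lceil\frac{28(CmB)^2}{\eta\tau^2}\Big\rceil,\quad\zeta=\frac{\sqrt{\tau/T}}{60mB},\quad n=\Big\lceil\frac{cL^2\log(6T/\delta)}{\zeta^2}\Big\rceil,\tag{2}$$
where $c$ is a sufficiently large absolute constant. Step 1 is run with failure probability $\delta/(3T)$.

### 4.2 Optimality

We first state the guarantee in terms of the occupancy dimension. Proofs are in App. C.

**Theorem 4.1.** *Suppose Asm. 2.1–2.3 hold and the class has occupancy dimension $(k,\xi)$. With the parameters in Eq. (2), suppose*
$$\varepsilon_0\le\frac{\tau^2}{60k}\qquad\text{and}\qquad\xi\le\frac{\tau}{60mBT}.$$
*Then Alg. 1 uses $T\big(2n+n_{\rm reg}(\zeta,\delta/(3T))\big)$ trajectories, and with probability at least $1-\delta$ it returns $\hat\theta$ with $J(\pi^*)-J(\hat\theta)\le\varepsilon$.*

The proof shows that the iterates approximately ascend a single potential. Its main term is a smooth-clipped overlap between $d^\theta$ and the remembered measure $d^{\theta_t}z_t$. The occupancy dimension bounds the mass of that measure, and hence the bias in Eq. (1).

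Combining Thm. 4.1 with Thm. 3.1 removes the structural hypothesis and gives our main result.

**Theorem 4.2.** *Suppose Asm. 2.1–2.3 hold. Use Eq. (2) with $k=\mathsf p$, and suppose*
$$\varepsilon_0\le\frac{1}{400H^2\mathsf p}\Big(\frac{\tau}{360\,\mathsf pLmB^3T}\Big)^4,$$
*which holds in particular if $\varepsilon_0=0$. Then with probability at least $1-\delta$, Alg. 1 returns $\hat\theta$ with $J(\pi^*)-J(\hat\theta)\le\varepsilon$ after*
$$T=O\big(\mathsf p^2m^2B^2G^2H^7\varepsilon^{-5}\big)$$
*iterations. With a realizable score class (Rem. 2.1), the total number of trajectories is*
$$\widetilde O\big(\mathsf p^4(mBG)^6H^{17}\varepsilon^{-11}\log(\mathcal N_{\mathcal G}/\delta)\big).$$

Every trajectory starts from the MDP's own initial distribution, and the bound contains no coverage coefficient. We have not optimized the exponents.

**Computational efficiency.** With a realizable class, each iteration makes one regression call and one projection. The functions $z_t$ are evaluated only at sampled states, by replaying steps 3 and 6. Each frontier test approximately solves the second-order cone program
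$$\max\big\{\langle\hat g_t(s),v\rangle:\ \mathbb E_{\hat d_t}|\langle\hat g_t,v\rangle|+\alpha\|v\|\le1\big\},$$
whose value is $\sigma(s)$. Any deterministic solver with additive error below $C/40$ defines a valid frontier. The method is thus oracle-efficient.

**Pure exploration.** Without a reward, the output is a single policy that approximately covers all others.

**Corollary 4.1.** *Under the conditions of Thm. 4.1 or Thm. 4.2, run Alg. 1 with $R=0$. With probability at least $1-\delta$, every policy $\pi$ satisfies $\|(d^\pi-Cd^{\hat\theta})_+\|_1\le\varepsilon$, where $C=780kH/\varepsilon$.*

### 4.3 General functionals

Let $U:\Delta(\mathcal S)\to[0,1]$ be concave and differentiable, with $\nabla U(d)\in[0,1]^{\mathcal S}$ and $\|\nabla U(d)-\nabla U(d')\|_\infty\le\|d-d'\|_1$.

**Corollary 4.2.** *Assume the conditions of Thm. 4.1 or Thm. 4.2. Suppose that in step 3, $R$ is replaced by an estimate $\hat R_t\in[0,1]^{\mathcal S}$ with $\|\hat R_t-\nabla U(d^{\theta_t})\|_\infty\le\zeta/L$. Then $\max_\pi U(d^\pi)-U(d^{\hat\theta})\le\varepsilon$ with probability at least $1-\delta$.*

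An $\ell_1$-accurate occupancy estimate provides such an $\hat R_t$, as in [HJ24, App. B.5].

## 5 Examples and Hardness

Proofs for this section are in App. D.

### 5.1 Examples

Both examples restrict only the *effect of actions*, and leave an uncontrolled component $P_0$ of the dynamics arbitrary. They verify Asm. 2.1 and Asm. 2.3. Score estimation remains a separate assumption.

**Proposition 5.1** (Grouped policies). *Let a known map $\chi$ partition the nonterminal states into $K$ groups, each within one layer. Suppose*
$$P(\cdot|s,a)=P_0(\cdot|s)+c(s)D_{\chi(s),a}(\cdot)$$
*for unknown $P_0$, $c\ge0$ and signed measures $D$. Take $\mathcal Q=\mathcal Q_\gamma$ with $\gamma\in(0,1)$, and $\pi_\theta(\cdot|s)=(1-\gamma)\theta_{\chi(s)}+\gamma/A$ with $\theta\in\Delta(\mathcal A)^K$. Then Asm. 2.1 and Asm. 2.3 hold with $\omega=0$ and*
$$\mathsf p=K(A-1),\quad G=A/\gamma,\quad B=\max\{A,\sqrt{2K}\},\quad m=1,\quad\varepsilon_0=0.$$

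**Proposition 5.2** (Linear action effects). *Suppose that for $s\in\mathcal S^h$,*
$$P(\cdot|s,a)=P_0(\cdot|s)+\langle\phi(s,a),\mu_h(\cdot)\rangle,$$
*where $\phi(s,a)\in\mathbb R^\kappa$ is known, $\|\phi\|\le1$, and $\|\sum_{s'}\mu_h(s')V(s')\|\le\sqrt\kappa\|V\|_\infty$ for all $V$. Take $\mathcal Q=\Delta(\mathcal A)$, and on nonterminal states let*
$$\pi_\theta(\cdot|s)=\operatorname*{argmax}_{q\in\Delta(\mathcal A)}\sum_a\big(q_a\langle\phi(s,a),\theta_h\rangle+\log q_a\big),\qquad\omega_\theta(s)=\lambda\sum_a\log\pi_\theta(a|s).$$
*Set $\omega=0$ on $\mathcal S^H$. Let $\Theta$ be the centered ball of diameter $B=4H^{3/2}\sqrt\kappa/\lambda$ in dimension $\mathsf p=\kappa(H-1)$, where $\lambda\in(0,1]$ satisfies $12\lambda A\log(A+B)\le1$. Then the occupancy dimension is $(\mathsf p,0)$, and Asm. 2.1 and Asm. 2.3 hold with*
$$G=4,\qquad m=(A+B)^2,\qquad\varepsilon_0=3\lambda HA\log(A+B).$$

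An inverse-polynomial $\lambda$ therefore meets the conditions of Thm. 4.1. The case $P_0=0$ gives linear MDP dynamics.

### 5.2 Hardness

The following bounds use classical constructions (cf. [KAL16]). They show what the two substantive assumptions contribute.

**Proposition 5.3.** *Let $H\ge5$ and $A=2$. Use the class of Prop. 5.1 with one group per layer and $\gamma=1/(4H)$. For each of the two conditions below, there is a family of MDPs satisfying it on which every learner that uses fewer than $2^{H-4}$ trajectories has worst-case expected suboptimality at least $1/(2H)$.*

1. *Asm. 2.3 holds with $m=1$ and $\varepsilon_0=0$, but no score estimator is supplied.*
2. *All scores are known exactly, and the inequalities of Asm. 2.3 hold with $m=1$ and $\varepsilon_0=0$ for the single reward $r=R$.*

The first family is a combination lock whose good and bad states have hidden labels. Its score depends only on the layer and on whether the state is good. Given a finite set $\Phi$ of candidate good/bad splits that contains the true one, Rem. 2.1 applies with $\log\mathcal N_{\mathcal G}=\log|\Phi|+\widetilde O(H^2)$. Thm. 4.2 then solves the lock with $\mathrm{poly}(H,\log|\Phi|)$ trajectories.

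The same holds if bad states move to bad states by unknown bijections, since this leaves the occupancies unchanged. In that variant, the transition rank is proportional to the number of states in a layer.

## 6 Conclusion

For smooth classes with reward-free gradient domination, estimating the occupancy score suffices for both optimization and exploration. The score detects where coverage ends and tracks how the visitation of those states changes.

Two limitations remain. The polynomial is large, and the slack tolerated by Thm. 4.2 is small. In addition, Thm. 3.1 shows that Asm. 2.3 is a real restriction on how actions can influence occupancies. It would be interesting to find a smaller family of rewards for which the condition still suffices.

## A Related work

**Global optimality of PG.** The analyses of [KL02; AKLM21; BR24; HJ24] pass from local to global optimality through a distribution mismatch coefficient. [SKM25] assume variational gradient dominance, which directly bounds suboptimality within the class by stationarity. In a combination lock its constant is exponential at small slack, while Asm. 2.3 holds with $m=1$. [KLS25] prove that policy completeness and coverability do not suffice for efficient policy learning. Their learner has no score class, and their completeness concerns the true reward, so their result is consistent with ours.

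**PG with exploration.** PC-PG [AHKS20] builds a policy cover and feature-based bonuses. The closest on-policy result is Optimistic NPG [LWGJS23]. Its general version assumes a value class of bounded eluder dimension that contains the Bellman backup of every bounded function. That condition quantifies over all functions, as Asm. 2.3 does. Our method has no value class, and its score class needs only supervised learnability. For ordinary linear MDPs, Optimistic NPG has a much better rate and needs no score class.

**Exploration with occupancies.** [HKSV19] maximize entropy using a planning oracle. [HCJ23] explore low-rank MDPs with density features by enumerating policies. The model-free method of [AFK24] uses density ratios and assumes bounded pushforward coverability, that is, a bound on $\sum_{s'}\max_{s,a}P(s'|s,a)$ in each layer. This quantity is unbounded in Prop. 5.1.

**Borrowed techniques.** Learning the score goes back to [MUYPD10], and its general regression treatment and smooth clipping are from [HJ24]. Recursive clipping is from [HCJ23]. Rewarding escape from a known region is the principle of [KS02; BT02], and bonuses inverse to visitation appear in [LWL21]. Sensitivities are from [LS10], and Lem. B.2 is Auerbach's lemma in its barycentric spanner form [AK08]. The policy in Prop. 5.2 is a form of inverse gap weighting [FR20], and [LTMM26] study parameterizations paired with their own regularizers.

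To our knowledge, the new ingredients are the dual representation in Lem. 3.2, the resulting frontier test, Thm. 3.1, and the score-updated bonus with its potential.

## B Proofs for Sec. 3

**Lemma B.1.** *Under Asm. 2.1, for all $\theta$ and $s$,*
$$\|g_\theta(s)\|\le L,\qquad\|\nabla^2d^\theta(s)\|\le2L^2d^\theta(s),\qquad\|\nabla^2\log d^\theta(s)\|\le3L^2.$$

*Proof.* The probability $w_\theta$ of a feasible trajectory prefix satisfies $\|\nabla\log w_\theta\|\le L$ and $\|\nabla^2\log w_\theta\|\le HG^2\le L^2$. Hence $\|\nabla w_\theta\|\le Lw_\theta$ and $\|\nabla^2w_\theta\|\le2L^2w_\theta$. Sum over the prefixes ending at $s$, and use $\nabla^2\log d=\nabla^2d/d-gg^\top$. ∎

**Lemma B.2.** *For every subspace $\mathcal L\subseteq\mathbb R^{\mathcal S}$ of dimension at most $k$, there is $\nu\ge0$ with $\|\nu\|_1\le k$ such that $|f|\le\|f\|_1\,\nu$ pointwise for all $f\in\mathcal L$.*

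*Proof.* Choose a basis $(f_i)$ from the $\ell_1$ unit ball of $\mathcal L$ that maximizes the absolute determinant. By Cramer's rule, every element of that ball has coefficients in $[-1,1]$. Take $\nu=\sum_i|f_i|$. ∎

**Proof of Lem. 3.1.** Consider an agent that starts in an *active* mode. On arriving at $s$ while active, it stays active with probability $u(s)/\bar d(s)$, in which case it plays $\pi$. Otherwise it becomes *passive* and plays $\pi_\theta$ from then on.

By induction, the agent arrives at $s$ active with probability $H\bar d(s)$, and acts there in active mode with probability $Hu(s)$. Let $\tilde d\ge\bar d$ be its normalized occupancy.

The performance difference identity [KL02] is a telescoping sum, so it applies to this history-dependent agent. Passive steps have zero expected advantage, which gives
$$\langle\tilde d-d,r\rangle=\sum_su(s)\,\mathrm{Adv}^{\pi_\theta}_r\big(s,\pi(\cdot|s)\big)\le C\,I_r(\theta).$$
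The inequality uses $u\le Cd$ and $\max_q\mathrm{Adv}_r^{\pi_\theta}(s,q)\ge0$.

The agent ever becomes passive with probability $H\sum_s(\bar d-u)(s)=H\|o\|_1$. Until then it can be coupled with a run of $\pi$, which gives the first bound in Part 2. The coupling also gives $u\le d^\pi$ and $\|u\|_1\ge1-H\|o\|_1$. Since $(d^\pi-Cd)_+\le d^\pi-u$, the second bound follows. ∎

**Proof of Lem. 3.2.** Fix $r$ with $\|r\|_\infty\le1$. Since $\nabla J_r(\theta)=\mathbb E_d[rg]$,
$$\min_{\|v\|\le CmB}\big\langle r,\ \tilde d-d-d\langle g,v\rangle\big\rangle=\langle r,\tilde d-d\rangle-CmB\|\nabla J_r(\theta)\|\le C\varepsilon_0,$$
by Lem. 3.1 and Part 1 of Asm. 2.3. The objective is affine in each of $r$ and $v$, and both range over compact convex sets. By the minimax theorem, a single $v$ satisfies the bound for all $r$. Maximizing over $r$ gives the $\ell_1$ norm. ∎

**Proof of Lem. 3.3.** Take $v$ from Lem. 3.2. Then $\mathbb E_d|\langle g,v\rangle|\le\|\tilde d-d\|_1+C\varepsilon_0\le3$. By accuracy,
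$$\mathbb E_{\hat d}|\langle\hat g,v\rangle|+\alpha\|v\|\le3+(2\zeta+\alpha)\|v\|\le5 .$$
Thus $\langle\hat g(s),v\rangle\le5\sigma(s)$ at every state. Outside $F$, this gives $1+\langle\hat g,v\rangle\le1+C/2\le C$, and therefore
$$o\le\big(\tilde d-d(1+\langle\hat g,v\rangle)\big)_+\qquad\text{outside }F.$$
The right side has total mass at most $C\varepsilon_0+\zeta\|v\|\le C\varepsilon_0+\zeta/\alpha$. On $F$, use $o\le\bar d\le\tilde d$. ∎

**Proof of Prop. 3.1.** Since $R\in[0,1]$ and $z^2\ge\mathbf 1_F$, Lem. 3.1 and Lem. 3.3 give
$$J(\pi)\le\langle\tilde d,R\rangle+H\|o\|_1\le\langle\tilde d,R+Hz^2\rangle+H(C\varepsilon_0+\zeta/\alpha).$$
Now $R+Hz^2=2Hr$, so Part 1 of Lem. 3.1 gives
$$\langle\tilde d,R+Hz^2\rangle\le J(\theta)+H\langle d,z^2\rangle+2HC\,I_r(\theta).$$
Finally, use $z^2\le z$. ∎

**Proof of Thm. 3.1.** Write $\mathcal L_\theta=\mathrm{span}\{\partial_id^\theta\}_i$.

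If $\varepsilon_0=0$, fix any $\bar\theta$ and take $C\ge\max\{2,\max_s1/d^{\bar\theta}(s)\}$. Then $o=0$ and $\tilde d=d^\pi$ for every $\pi$. Lem. 3.2 gives $d^\pi\in d^{\bar\theta}+\mathcal L_{\bar\theta}$, and both claims follow.

Otherwise set $C=2\sqrt{\mathsf p/\varepsilon_0}$. Since $\rho\le1$, we have $C\ge2$ and $C\varepsilon_0\le1$.

*Step 1: a policy that is stationary for its own bonus.* Let $\sigma_\theta$ be the sensitivity of the $0$-accurate pair $(g_\theta,d^\theta)$, and let $b_\theta=\min\{1,10\sigma_\theta/C\}$. Because $\alpha>0$, $\sigma_\theta(s)$ is the maximum of a jointly continuous function over the unit sphere. It is therefore continuous in $\theta$.

Apply Lem. B.2 to $\mathcal L_\theta$, which contains $d^\theta\langle g_\theta,v\rangle$ for every $v$. This gives $d^\theta\sigma_\theta\le\nu$, so
$$\langle d^\theta,b_\theta\rangle\le10\mathsf p/C.$$

The map $\theta\mapsto\mathrm{Proj}_\Theta\big(\theta+\mathbb E_{d^\theta}[b_\theta g_\theta]+\nabla\Omega(\theta)\big)$ is continuous on $\Theta$. By Brouwer's theorem it has a fixed point $\bar\theta$. For the fixed reward $r=b_{\bar\theta}$, this means $\Gamma_{\bar\theta}(\nabla J_r(\bar\theta)+\nabla\Omega(\bar\theta))=0$. Part 2 of Asm. 2.3 gives $I_r(\bar\theta)\le\varepsilon_0$.

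*Step 2: all occupancies.* Apply Lem. 3.1 and Lem. 3.3 at $\bar\theta$ to any policy $\pi$, with $F=\{\sigma_{\bar\theta}\ge C/10\}$. Since $r\ge\mathbf 1_F$,
$$\|o\|_1\le\langle\tilde d,r\rangle+C\varepsilon_0\le10\mathsf p/C+2C\varepsilon_0=9\sqrt{\mathsf p\varepsilon_0}.$$
By Lem. 3.1 and Lem. 3.2, the distance from $d^\pi$ to $d^{\bar\theta}+\mathcal L_{\bar\theta}$ is at most $2H\|o\|_1+C\varepsilon_0\le\rho$.

*Step 3: derivatives.* Let $\theta,\theta'\in\Theta$, $w=\theta'-\theta$ and $t\in(0,1]$. By Lem. B.1,
$$\|d^{\theta+tw}-d^\theta-t\langle\nabla d^\theta,w\rangle\|_1\le L^2B^2t^2.$$
By Step 2, $\langle\nabla d^\theta,w\rangle$ is thus within $2\rho/t+L^2B^2t$ of $\mathcal L_{\bar\theta}$. This equals $3LB\sqrt\rho$ at $t=\sqrt\rho/(LB)$.

Since $\Theta$ contains a ball of radius $1/B$, each coordinate vector is $B$ times a difference of two such directions $w$. Hence $\mathrm{dist}_{\ell_1}(\partial_id^\theta,\mathcal L_{\bar\theta})\le6LB^2\sqrt\rho$. Sum over $i$. ∎

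## C Proofs for Sec. 4

### C.1 Proof of Thm. 4.1

Write $d_t=d^{\theta_t}$, $g_t=g_{\theta_t}$, and
$$y_t=d_tz_t,\qquad y_t^-=d_tz_t^-,\qquad X_t=\nabla J_{r_t}(\theta_t)+\nabla\Omega(\theta_t).$$
Eq. (2) gives $T\ge C^2/\tau^2$. Together with the hypotheses, this implies
$$C\varepsilon_0\le\tau,\qquad\zeta/\alpha\le\tau/60,\qquad\xi+2\zeta\le\alpha,\qquad T\zeta^2\le\tau/3600.\tag{3}$$

**Step 1: concentration.** Condition on the past and on $\hat g_t$. By symmetrization and contraction, the supremum in Def. 3.2 has expectation at most $4L/\sqrt n$. It has bounded differences $L/n$, so it is at most $\zeta$ with probability at least $1-\delta/(3T)$.

Next condition also on $z_t$. The summands of $\hat X_t$ are i.i.d. with norm at most $2L+1\le3L$, and their mean is within $2\zeta$ of $X_t$. A second-moment bound and bounded differences place $\hat X_t$ within $\zeta/2$ of that mean, with probability at least $1-\delta/(3T)$.

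By a union bound, with probability at least $1-\delta$, for all $t$ the pair $(\hat g_t,\hat d_t)$ is $\zeta$-accurate at $\theta_t$ and
$$\|\hat X_t-X_t\|\le3\zeta.\tag{4}$$
The rest of the proof is deterministic on this event.

**Step 2: step 6 nearly preserves the remembered measure.** We have $y_{t+1}^-=y_te^{\varrho}$, where
$$\varrho=\log d_{t+1}-\log d_t-\langle\hat g_t,\Delta_t\rangle.$$
Since $\|\Delta_t\|\le3L\eta$, we have $|\varrho|\le2L\|\Delta_t\|\le1/2$, and so $|e^\varrho-1|\le2|\varrho|$. Lem. B.1 also gives $|\varrho|\le\|\hat g_t-g_t\|\|\Delta_t\|+\frac32L^2\|\Delta_t\|^2$. Using $y_t\le d_t$,
$$\|y_{t+1}^--y_t\|_1\le2\zeta\|\Delta_t\|+3L^2\|\Delta_t\|^2.\tag{5}$$
The cap $z_t\le1$ is what makes on-policy accuracy sufficient here.

**Step 3: a potential.** For $x\ge0$, let $\psi(x)=1-(1-x)_+^2$. This function is nondecreasing, $2$-Lipschitz and $C^1$. For $y\ge0$, define
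$$\Psi(\theta,y)=\frac{J(\theta)}{2H}+\frac12\sum_sd^\theta(s)\,\psi\Big(\frac{y(s)}{d^\theta(s)}\Big)+\Omega(\theta)\in[-1,2].$$
It has four properties.

(a) $|\Psi(\theta,y)-\Psi(\theta,y')|\le\|y-y'\|_1$.

(b) $\Psi(\theta_t,y_t)\ge\Psi(\theta_t,y_t^-)$, because $\psi(z_t)\ge\psi(z_t^-)$ pointwise.

(c) $\nabla_\theta\Psi(\theta_t,y_t)=X_t$, because $\frac{\partial}{\partial d}[d\,\psi(y/d)]=\min\{1,y/d\}^2$.

(d) $\nabla_\theta\Psi(\cdot,y)$ is $8L^2$-Lipschitz, uniformly in $y$.

To verify (d), note that $\min\{1,y/d^\theta\}^2$ is $2$-Lipschitz in $\log d^\theta$, and hence $2L$-Lipschitz in $\theta$. Lem. B.1 gives $\sum_s\|\nabla d^\theta(s)\|\le L$ and $\sum_s\|\nabla^2d^\theta(s)\|\le2L^2$. The middle term of $\Psi$ thus contributes at most $\frac12(2L^2+2L^2)=2L^2$. The first term contributes at most $L^2$, and $\Omega$ contributes at most $2L^2+2L+1\le5L^2$.

Projection gives $\langle\hat X_t,\Delta_t\rangle\ge\|\Delta_t\|^2/\eta$. Combining this with (a)–(d), Eq. (4) and Eq. (5),
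$$\Psi(\theta_{t+1},y_{t+1}^-)-\Psi(\theta_t,y_t^-)\ge\Big(\frac1\eta-7L^2\Big)\|\Delta_t\|^2-5\zeta\|\Delta_t\|\ge\frac{\|\Delta_t\|^2}{2\eta}-25\eta\zeta^2.$$
The last step uses $7L^2\le1/(4\eta)$ and the AM–GM inequality. Summing over $t$ and using Eq. (3),
$$\sum_{t<T}\|\Delta_t\|^2\le6\eta+50T\eta^2\zeta^2\le7\eta.\tag{6}$$

**Step 4: the bonus has small mass.** Let $\mathcal L$ witness the occupancy dimension, and let $\nu$ be its envelope from Lem. B.2. For a given $t$, write $\nabla d_t(s)=N(s)+Z(s)$, where each coordinate of $N$ lies in $\mathcal L$ and $\sum_s\|Z(s)\|\le\xi$.

For a unit vector $v$, the denominator in Def. 3.2 is at least $\alpha$. By accuracy and Eq. (3), it is also at least
$$\|\langle N,v\rangle\|_1-\xi-2\zeta+\alpha\ge\|\langle N,v\rangle\|_1.$$
Splitting $\hat g_t=N/d_t+Z/d_t+(\hat g_t-g_t)$ therefore gives
$$\sigma(s)\le\frac{\nu(s)}{d_t(s)}+\frac{\|Z(s)\|}{\alpha d_t(s)}+\frac{\|\hat g_t(s)-g_t(s)\|}{\alpha}.$$
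On $F_t$, one of these three terms is at least $C/60$. Since $1/(\alpha C)=mB$, it follows that
$$d_t\mathbf 1_{F_t}\le\nu'+60mB\|Z\|+(60mB)^2d_t\|\hat g_t-g_t\|^2,\qquad\nu':=60\nu/C.$$
The measure $\nu'$ does not depend on $t$ and has mass at most $\tau$. Each of the other two terms has mass at most $\tau/T$.

Let $e_t=\|(y_t-\nu')_+\|_1$. Since $y_t\le\max\{y_t^-,d_t\mathbf 1_{F_t}\}$, we have $e_0\le2\tau/T$ and
$$e_{t+1}\le e_t+\|y_{t+1}^--y_t\|_1+2\tau/T.$$
By Eq. (5), Eq. (6) and $2\zeta\|\Delta_t\|\le\zeta^2+L^2\|\Delta_t\|^2$,
$$\sum_{t<T}\|y_{t+1}^--y_t\|_1\le T\zeta^2+28L^2\eta\le2\tau.$$
Hence $e_t\le4\tau$, and for all $t<T$,
$$\langle d_t,z_t\rangle\le\|\nu'\|_1+e_t\le5\tau.\tag{7}$$

**Step 5: optimality.** Let $t$ be the output index, so that $\|\Delta_t\|^2\le7\eta/T$ by Eq. (6). For any $\theta'\in\Theta$, projection gives $\langle\hat X_t,\theta'-\theta_{t+1}\rangle\le B\|\Delta_t\|/\eta$. Also $\langle\hat X_t,\Delta_t\rangle\le3L\|\Delta_t\|\le B\|\Delta_t\|/\eta$. Hence
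$$\Gamma_{\theta_t}(X_t)\le2B\sqrt{7/(\eta T)}+3B\zeta.$$
Part 2 of Asm. 2.3, the choice of $T$, and Eq. (3) now give
$$C\,I_{r_t}(\theta_t)\le\tau+3\zeta/\alpha+C\varepsilon_0\le3\tau.\tag{8}$$
Substituting Eqs. (3), (7) and (8) into Prop. 3.1 with $\pi=\pi^*$ yields
$$J(\pi^*)-J(\hat\theta)\le H(5\tau+6\tau+\tau+\tau)=\varepsilon.\qquad∎$$

### C.2 Remaining proofs

**Proof of Thm. 4.2.** The condition on $\varepsilon_0$ says that $\sqrt\rho\le\tau/(360\,\mathsf pLmB^3T)$. It implies $\rho\le1$ and $\varepsilon_0\le\tau^2/(60\mathsf p)$. Thm. 3.1 gives occupancy dimension $(\mathsf p,\xi)$ with $\xi\le\tau/(60mBT)$, so Thm. 4.1 applies.

Eq. (2) gives $T=O(\mathsf p^2m^2B^2L^2\tau^{-5})$. By Rem. 2.1, each iteration uses $\widetilde O(L^2m^2B^2T\tau^{-1}\log(\mathcal N_{\mathcal G}/\delta))$ trajectories. Substitute $L=HG$ and $\tau=\varepsilon/(13H)$. ∎

**Proof of Cor. 4.1.** At the output index, $r_t=z_t^2/2$. For any $\pi$, Lem. 3.3 and Part 1 of Lem. 3.1 give
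$$\|o\|_1\le\langle d_t,z_t\rangle+2C\,I_{r_t}(\theta_t)+C\varepsilon_0+\zeta/\alpha\le13\tau.$$
Apply Part 2 of Lem. 3.1. ∎

**Proof of Cor. 4.2.** Replace $J(\theta)$ by $U(d^\theta)$ in $\Psi$. By Lem. B.1, the gradient of $U(d^\theta)$ is $3L^2$-Lipschitz. After division by $2H$ it contributes at most $L^2$, so (d) still holds.

In the analysis, define $r_t$ and $X_t$ using $R_t=\nabla U(d_t)$. The algorithm's use of $\hat R_t$ adds at most $\zeta/(2H)$ to the error $5\zeta/2$ from Step 1, so Eq. (4) still holds. Steps 2–5 then give $\langle R_t,d^\pi-d_t\rangle\le\varepsilon$ for every $\pi$ at the output index. By concavity, this bounds $U(d^\pi)-U(d_t)$. ∎

## D Proofs for Sec. 5

**Proof of Prop. 5.1.** Identify $\Delta(\mathcal A)^K$ isometrically with a full-dimensional subset of $\mathbb R^{K(A-1)}$. It has diameter $\sqrt{2K}$ and inradius at least $1/A$. The policy is affine in $\theta$ and bounded below by $\gamma/A$, which gives Asm. 2.1.

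For any $r$ and $\theta$, the form of $P$ gives $Q_r^{\pi_\theta}(s,a)=b(s)+c(s)w_{\chi(s),a}$ for some $b$ and $w$. Since $c\ge0$, one action is greedy throughout each group. Thus some $\pi_{\theta^+}$ maximizes the advantage over $\mathcal Q_\gamma$ at every state. By the policy gradient theorem,
$$\langle\nabla J_r(\theta),\theta^+-\theta\rangle=\sum_sd^\theta(s)\,\mathrm{Adv}_r^{\pi_\theta}\big(s,\pi_{\theta^+}(\cdot|s)\big)=I_r(\theta).\qquad∎$$

**Proof of Prop. 5.2.** Embed $\phi(s,a)$ in the $h$-th block of $\mathbb R^{\mathsf p}$. At a fixed nonterminal state, write $\phi_a=\phi(s,a)$, $x_a=\langle\phi_a,\theta\rangle$ and $q=\pi_\theta(\cdot|s)$.

*Dimension.* The flow equation has the form $d^\theta=d_{\rm init}+\mathbf P_0d^\theta+\sum_h\langle\mu_h,v_h\rangle$ for some $v_h\in\mathbb R^\kappa$. The operator $\mathbf P_0$ is nilpotent because the MDP is layered. Applying $(I-\mathbf P_0)^{-1}$ places all occupancies in one affine space of dimension at most $\mathsf p$.

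*Regularity.* The optimality condition says that $x_a+1/q_a$ is constant in $a$. Averaging under $q$ gives $1/q_a=A+\langle q,x\rangle-x_a$. Therefore
$$q_a\ge\frac1{A+B},\qquad\max_ax_a-\langle q,x\rangle\le A.\tag{9}$$
Let $\beta_a=q_a^2/\sum_bq_b^2$ and $\bar\phi=\sum_a\beta_a\phi_a$. Implicit differentiation gives $\nabla q_a=q_a^2(\phi_a-\bar\phi)$. It follows that $\|\nabla\log q_a\|\le2$ and $\|\nabla\log\beta_a\|\le8$, and then $\|\nabla^2\log q_a\|\le4+8=12$. This gives $G=4$. The condition on $\lambda$ gives the bounds on $\omega$.

*Gradients.* Let $M_s=\sum_aq_a^2(\phi_a-\bar\phi)(\phi_a-\bar\phi)^\top$, with $M_s=0$ on terminal states, and let $M=\mathbb E_{d^\theta}M_s$. For any reward bounded by $2$, the action values have the form $b(s)+\langle\phi_a,w\rangle$ with
$$\|w\|\le2H^{3/2}\sqrt\kappa=\lambda B/2.$$
Let $w$ and $w'$ correspond to $r$ and to the frozen reward $r'=r+\omega_\theta$, respectively. We have $\sum_a\nabla q_a\langle\phi_a,v\rangle=M_sv$ for all $v$, and the optimality condition gives $\nabla\sum_a\log q_a=-M_s\theta$. Hence
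$$\nabla J_r(\theta)=Mw,\qquad\nabla J_r(\theta)+\nabla\Omega(\theta)=M(w'-\lambda\theta).$$

Let $\mathrm{osc}(v)=\mathbb E_{d^\theta}\max_{a,b}\langle\phi_a-\phi_b,v\rangle$. By Eq. (9), Jensen's inequality and AM–GM,
$$\mathrm{osc}(v)\le2(A+B)\sqrt{v^\top Mv}\le\lambda+m\,v^\top Mv/\lambda.$$

*Part 1.* We have $I_r(\theta)\le\mathrm{osc}(w)\le\lambda+m\|w\|\|Mw\|/\lambda\le\lambda+mB\|\nabla J_r(\theta)\|$.

*Part 2.* Put $v=w'-\lambda\theta$. Since $w'/\lambda\in\Theta$, we have $\Gamma_\theta(Mv)\ge v^\top Mv/\lambda$. Writing $w'=v+\lambda\theta$ and using Eq. (9),
$$I_{r'}(\theta)\le\mathrm{osc}(v)+\lambda A\le m\,\Gamma_\theta(Mv)+\lambda(A+1).$$
Finally, $I_r(\theta)\le I_{r'}(\theta)+2H\|\omega_\theta\|_\infty$ and $\|\omega_\theta\|_\infty\le\lambda A\log(A+B)$. The additive terms sum to at most $\varepsilon_0$. ∎

**Proof of Prop. 5.3.** In both families, draw a key $a^*\in\{0,1\}^{H-1}$ uniformly. An episode earns reward $1$ at the last layer exactly when its actions equal the key, and earns nothing otherwise. Thus $J(\pi^*)=(1-\gamma/2)^{H-1}/H\ge7/(8H)$.

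Count a run of the output policy as one more episode, so that there are at most $2^{H-4}$ episodes. It suffices to show that the probability of any reward in these episodes is at most $1/4$. The expected suboptimality under the prior is then at least $5/(8H)$.

*Part 1.* The first layer has one good state. Each later layer has $n_0=H4^H$ good states and $n_0$ bad states, whose labels are permuted uniformly at random. The key action at a good state leads to a uniform good state. Every other transition leads to a uniform bad state. The reward is $1$ on the good states of the last layer. This is an instance of Prop. 5.1 with $c=\mathbf 1_{\rm good}$.

Generate each visited state from its type and an independent uniform index in $\{1,\dots,n_0\}$. With probability at least $7/8$, no index repeats within any layer after the first. Conditional on this event, each new label is uniform among the unused labels of its layer, regardless of its type or the key.

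Until the first reward, the observations can therefore be simulated without the key. The simulated action sequences contain the key with probability at most $2^{H-4}/2^{H-1}=1/8$. The total probability of a reward is at most $1/4$.

*Part 2.* Let the state be the action history, and reward only the leaf $a^*$. The dynamics are known and do not depend on the key, so all scores are known. In each layer, only the state on the path to $a^*$ has action values that depend on the action. A greedy policy for $R$ thus lies in the class, and the last display in the proof of Prop. 5.1 holds for $r=R$. Until the first reward, the observations again carry no information about the key beyond past failures, so the probability of a reward is at most $1/8$. ∎
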